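# An Elementary Proof of the Fogler–Shklovskii Formula for Eigenvalue Number Fluctuations

Claude

*Autonomous unpublished manuscript*

*We prove the Coulomb-gas formula for the probability that a bulk spectral interval of mean occupation $s$ holds exactly $n$ levels, for the orthogonal, unitary, and symplectic ensembles in the limit of infinite matrix size. For all large $s$ and every $n\ge0$, the error in the logarithm is $O(\ln(2+|n-s|))$ once a normalization term $-\frac12\ln\ln s$ is included. The proof rests on a flux identity for the spheroidal wave equation, which makes connection formulas at turning points unnecessary.*

The levels of a random matrix repel each other, and their number in a long interval seldom departs far from its mean. Take the bulk of the spectrum in the limit of infinite matrix size, with unit mean spacing. Let $E_\beta(n,s)$ be the probability that an interval of length $s$ holds $n$ levels, where $\beta=1,2,4$ labels the ensemble. Fogler and Shklovskii [1], and independently Dyson [2], treated the levels as a charged fluid and expressed $\ln E_\beta(n,s)$ through an electrostatic energy $V_1$ and a voltage $V$. The derivation is heuristic. Its error was put in Ref. [1] at $O(\ln|\delta n|)$, where $\delta n=n-s$.

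Parts of this prediction have since been proved. Holcomb and Valkó [3] obtained the leading order, $s^2$, for every $\beta>0$ from the path large deviations of a diffusion. They also treated large $n$ at bounded $s$. For $\beta=2$, Bothner, Deift, Its, and Krasovsky [4] found precise asymptotics of the generating function on the side $n<s$ by Riemann–Hilbert analysis, and Azimifard [5] covered a window on the other side. Nikeghbali [6] treated $\delta n=O(\ln s)$ for every $\beta$. We know of no earlier proof of the whole formula with its stated accuracy.

In this paper we prove the following. *There is an absolute constant $s_0$ such that for $\beta=1,2,4$, all $s\ge s_0$, and all integers $n\ge0$,*

$$\ln E_\beta(n,s)=-\beta V_1-(1-\beta/2)V-\tfrac12\ln\ln s+O\big(\ln(2+|\delta n|)\big).\tag{1}$$

*Here $V$ and $V_1$ are given by Eqs. (5) and (6) below, and the implied constant is absolute.*

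If $|\delta n|$ exceeds any fixed positive power of $\ln s$, the third term can be absorbed in the error, and we have Eq. (23) of Ref. [1]. For still smaller fluctuations that term, which normalizes the Gaussian peak, has to be kept. In particular, for $1\le|\delta n|\le cs$ with a small absolute constant $c$, we shall find

$$\ln E_\beta(n,s)=-\frac{\pi^2\beta}{4}\,\frac{\delta n^2}{\ln(8s/|\delta n|)+B}-\tfrac12\ln\ln s+O\big(\ln(2+|\delta n|)\big),\tag{2}$$

where $B=\ln\ln(8s/|\delta n|)+O(1)$.

Our route goes through the eigenvalues $\lambda_j$ of the sine kernel, as in the classical work on fixed $n$ [7]. These have long been understood for fixed $j$ and for $j$ near $s$ [8]. Bonami and Karoui [9] expressed $\ln\lambda_j$ through elliptic integrals for $j\ge s$ with an error $O(\ln j)$, and Kulikov [10] found the order of magnitude of $\ln(1-\lambda_j)$ for $j<s-\ln^2s$. We have to add about $|\delta n|$ such logarithms, and so need much smaller errors. We get them by writing $(1-\lambda_j)/\lambda_j$ exactly as a ratio of two fluxes of one solution of a linear differential equation. The WKB approximation is then needed only along rays that avoid all turning and singular points.

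We begin by defining the electrostatic quantities. Throughout, $s$ is large, $t=s/2$, and the constants in $O$, $\lesssim$, and $\asymp$ are absolute. For $b\ge0$ put

$$\nu=2\int_0^{\min(b,t)}\sqrt{\frac{b^2-x^2}{t^2-x^2}}\,dx,\qquad v=\pi\int_0^\infty\left(\sqrt{\frac{b^2+y^2}{t^2+y^2}}-1\right)dy.\tag{3}$$

Let $k'=\min(b,t)/\max(b,t)$ and $k^2=1-k'^2$. In terms of the complete elliptic integrals,

$$\frac{d\nu}{db}=\frac{2bK(k')}{\max(b,t)},\qquad \frac{dv}{db}=\frac{\pi bK(k)}{\max(b,t)}.\tag{4}$$

Since $\nu=s$ and $v=0$ at $b=t$, integration gives

$$\begin{aligned}\nu&=2t[E(k')-k^2K(k')],& v&=-\pi t[E(k)-k'^2K(k)]&&(b<t),\\ \nu&=2bE(k'),& v&=\pi b[K(k)-E(k)]&&(b>t).\end{aligned}\tag{5}$$

Both quantities increase with $b$, so each is a function of the other. We extend these functions by $v(\nu)=-\pi t$ for $\nu<0$ and $\nu(v)=0$ for $v<-\pi t$, and define

$$V=|v(n)|,\qquad V_1(n)=\int_s^n v(\nu)\,d\nu.\tag{6}$$

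Legendre's relation reads $\nu\,dv-v\,d\nu=\pi^2b\,db$, whence $V_1=\frac{\pi^2}{4}(t^2-b^2)+\frac12nv$ for $n\ge0$. These are the quantities in Eqs. (21) and (22) of Ref. [1]. (The term $\pi^2t^2/4$ printed in their Eq. (21) should carry a factor $k^2$, as their Eq. (24) requires.)

We shall use a few elementary properties. By Eq. (4), $v'(\nu)=\pi K(k)/2K(k')$, so $v(\nu)$ is concave on $(0,s)$ and convex on $(s,\infty)$. Recall that $K(k')=\ln(1/k)+O(1)$, and that $K(k)=\pi/2+O(k^2)$ for small $k$. It follows that

$$\nu\asymp\frac{b^2}{b+t},\qquad v'(\nu)\lesssim1+|\ln(\nu/s)|.\tag{7}$$

Moreover, $|v|\asymp tk^2$ for $t/2\le b\le8t$, and $|v|\gtrsim t$ otherwise. With $\ln_+=\max(\ln,0)$, this gives

$$\nu'(v)=\frac2{\pi^2}\ln_+\frac t{|v|}+O(1).\tag{8}$$

Next we recall the classical exact formulas from which the proof starts. Let $1>\lambda_0>\lambda_1>\dots>0$ be the eigenvalues of the kernel $\sin\pi(x-y)/\pi(x-y)$ on $(-t,t)$. Let each index $j$ be occupied independently with probability $\lambda_j$. Then $E_2(n,s)$ is the probability that exactly $n$ indices are occupied. If $E_+(n,s)$ and $E_-(n,s)$ denote the same probability for the even and the odd indices alone, then [11]

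$$\begin{gathered}E_1(2n,s)+E_1(2n\mp1,s)=E_\pm(n,s),\\ E_4(n,s)=\tfrac12[E_+(n,2s)+E_-(n,2s)],\end{gathered}\tag{9}$$

where $E_1(-1,s)=0$.

By the work of Slepian and Pollak [12], the eigenfunction $\psi$ belonging to $\lambda_j$ is real, has parity $(-1)^j$, and has exactly $j$ zeros in $(-t,t)$. The integral equation extends it to an entire function, and for some $\chi>0$ it satisfies

$$(P\psi')'+q\psi=0,\qquad P=z^2-t^2,\quad q=\pi^2z^2-\chi.\tag{10}$$

Note that $\psi(\pm t)\ne0$, since otherwise Eq. (10) would make all Taylor coefficients there vanish.

Our main task is to show that, uniformly in $j\ge0$,

$$h_j\equiv\frac12\ln\frac{1-\lambda_j}{\lambda_j}=v(j+\tfrac12)+O\left(\frac1{j+1}+\frac1{|j-s|+\ln s}\right).\tag{11}$$

Fix $j$, and keep only one of the two exponentials in the sine kernel:

$$f(z)=\frac1{2\pi i}\int_{-t}^t\frac{e^{i\pi(z-y)}}{z-y}\,\psi(y)\,dy.\tag{12}$$

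This function also solves Eq. (10). Indeed, let $g(u)=e^{i\pi u}/u$ with $u=z-y$. The results of applying the differential operator to $g$ in $z$ and in $y$ differ by $(z+y)[(ug)''+\pi^2ug]=0$. Integration by parts produces no boundary terms, because $P(\pm t)=0$.

We consider $f$ in the upper half-plane, with its boundary values. It differs from $\frac{\psi(z)}{2\pi i}\ln\frac{z+t}{z-t}$ by an entire function. Hence $f/|f|$ tends to $i$ or $-i$ at each of the points $\pm t$. The integral equation and Plemelj's formula give

$$2\,\mathrm{Re}f(x)=\begin{cases}\lambda_j\psi(x),&|x|>t,\\(\lambda_j-1)\psi(x),&|x|<t.\end{cases}\tag{13}$$

The function $e^{-i\pi z}f$ is analytic at infinity, and substitution in Eq. (10) shows that its leading power is $1/z$. Let $F$ be the constant multiple of $f$ with $F\sim e^{i\pi z}/z$. By the parity of $\psi$, we have $F(-\bar z)=-\overline{F(z)}$.

Consider the flux $J=P\,\mathrm{Im}(\bar FF')$. It is constant on $(-t,t)$ and on $(t,\infty)$. By Eq. (13), its two values are proportional to $(\lambda_j-1)\,\mathrm{Im}W$ and $\lambda_j\,\mathrm{Im}W$, where $W=P(\psi f'-\psi'f)$. But the Wronskian $W$ is a single constant throughout the half-plane. Evaluating $J$ at infinity, we obtain the flux identity

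$$J=\pi\quad(x>t),\qquad J=-\pi e^{2h_j}\quad(|x|<t).\tag{14}$$

The index $j$ is encoded in the phase of $F$. Multiply Eq. (10) for $F$ by $\bar F$ and integrate up a vertical ray:

$$-iP\bar FF'(z)=\int_0^\infty\big(P|F'|^2+q|F|^2\big)(z+iy)\,dy.\tag{15}$$

The right side is never zero. If $\mathrm{Re}\,z\ne0$, then $\mathrm{Im}P$ and $\mathrm{Im}\,q$ both have the sign of $\mathrm{Re}\,z$. If $\mathrm{Re}\,z=0$, then $P$ and $q$ are negative. Thus $F$ has no zeros, and $\Theta=\arg F$ has a branch continuous in the closed half-plane, including the points $\pm t$. We choose $\Theta=-\pi/2$ on the imaginary axis.

On the real axis $\Theta'=J/(P|F|^2)>0$. On $[-t,t]$, the argument of $f$ is an odd multiple of $\pi/2$ exactly at the two ends and at the $j$ zeros of $\psi$. Therefore $\Theta(t)-\Theta(-t)=(j+1)\pi$, and by symmetry

$$\Theta(t)=\pi j/2.\tag{16}$$

So far everything is exact. We now approximate $F$, using Olver's method of bounding the WKB error [13]. Define $b>0$ by $\pi^2b^2=\chi+\frac14$, where the $\frac14$ is the usual Langer shift. Until Eq. (11) is proved, $\nu$ and $v$ without arguments refer to this $b$. Put

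$$Q=z^2-b^2,\quad p=(Q/P)^{1/2},\quad A=(PQ)^{-1/4},\quad \xi=z+\int_\infty^z(p-1)\,d\zeta,$$

with $p\to1$ and $zA\to1$ at infinity. Then $\mathrm{Re}\,p>0$ in the open half-plane, so $\mathrm{Im}\,\xi$ increases up every vertical ray. Also $\xi(0)=-iv/\pi$ by Eq. (3). Define $w$ and $\tilde w$ by

$$F=Ae^{i\pi\xi}w,\qquad F'=i\pi pAe^{i\pi\xi}\tilde w.\tag{17}$$

Both are real on the imaginary axis and tend to 1 at infinity. Equation (10) becomes $w_{\xi\xi}+2\pi iw_\xi=-Rw/p$, where

$$R=A(PA')'+\frac{A^2}4=A^2\left(\frac{t^2}{4P}-\frac{P+z^2}{2Q}+\frac{5z^2P}{4Q^2}\right).\tag{18}$$

Integrating along the vertical ray above $z$, we find

$$w_\xi(z)=\int_z^{z+i\infty}MRw\,d\zeta,\qquad w(z)=1+\int_z^{z+i\infty}\frac{1-M}{2\pi i}\,Rw\,d\zeta,\tag{19}$$

where $M=e^{2\pi i[\xi(\zeta)-\xi(z)]}$ has modulus at most 1. Since $\tilde w=w+(w_\xi+wA'/pA)/i\pi$, Gronwall's inequality yields

$$|w-1|+|\tilde w-1|\lesssim\epsilon e^\epsilon,\qquad\epsilon(z)=\int_0^\infty|R(z+iy)|\,dy+\left|\frac{A'}{pA}(z)\right|.\tag{20}$$

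The same bound on $w-1$ holds on the whole ray above $z$.

We need $\epsilon$ in only two situations. In both we use Eq. (18) and $A'/A=-\frac z2(P^{-1}+Q^{-1})$.

In the first, either $z$ is on the imaginary axis, or $b\ge8t$ and $z$ lies in the quarter annulus $2t\le|z|\le b/2$, $0\le\arg z\le\pi/2$. At a point $\zeta$ of the ray we then have $|P|\asymp(t+|\zeta|)^2$ and $|Q|\asymp(b+|\zeta|)^2$. Thus

$$|R|\lesssim\frac{t^2}{(t+|\zeta|)^3(b+|\zeta|)}+\frac{t+|\zeta|}{(b+|\zeta|)^3},\qquad\epsilon(z)\lesssim\frac{t+b+|z|}{(b+|z|)^2}.\tag{21}$$

In the second, $b\le8t$ and $z=x$ is real, with $x\asymp t$ and $|x-b|\asymp|x-t|=\eta$. At $x+iy$ we then have $|P|\asymp|Q|\asymp(\eta+y)(t+y)$, and so

$$|R|\lesssim(\eta+y)^{-2},\qquad\epsilon(x)\lesssim1/\eta.\tag{22}$$

We can now relate $b$ to $j$ by estimating $\Delta=j+\frac12-\nu$. At any $x>0$ where $\epsilon(x)$ is small, Eq. (17) gives

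$$\Theta(x)=\pi\int_0^x\mathrm{Re}\,p\;dx'+\arg A(x)+\arg w(x),\tag{23}$$

with the principal value of $\arg w$. Call the interval between $b$ and $t$ the gap. There the first two terms are $\pi\nu/2$ and $-\pi/4$. Suppose that $x$ lies in the gap, that $\epsilon(x)$ is small, and that $Pq<0$ between $x$ and $t$. We claim that

$$\pi\Delta/2\ \text{ lies between }\ \arg w(x)\ \text{ and }\ \arg\tilde w(x).\tag{24}$$

To see this, let $\sigma$ be the sign of $t-x$. Integrating $(P\psi\psi')'=P\psi'^2-q\psi^2$ from $t$ shows that $\sigma\psi\psi'<0$ at $x$ and between $x$ and $t$. In particular $\psi$ has no zero there. Hence $\theta=\Theta(t)-\Theta(x)$ satisfies $0<\sigma\theta<\pi$.

In the gap $F'/F=\sigma\pi|p|\tilde w/w$. As $\Theta'>0$, the angle $\gamma=\arg\tilde w-\arg w$ also satisfies $0<\sigma\gamma<\pi$. By Eq. (13), $\sigma\psi\psi'$ is a positive multiple of $\sin\theta\,\sin(\theta-\gamma)$. It is negative, so $\theta$ lies between $0$ and $\gamma$. Since $\theta=\pi\Delta/2-\arg w$ by Eqs. (16) and (23), the claim follows.

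With $d=|b-t|$, we deduce that

$$|\Delta|\lesssim\frac1{1+d}\quad(b\le8t),\qquad|\Delta|\lesssim\frac1{b\ln(b/t)}\quad(b\ge8t).\tag{25}$$

Let $d_0$ be a large constant. There are three cases.

(i) If $b\le8t$ and $d\ge d_0$, apply Eqs. (22) and (24) at the midpoint of the gap.

(ii) If $d<d_0$, apply Eqs. (22) and (23) at $x=t\pm2d_0$. The integral of $|p|$ between these points is $O(1)$, so $\Theta=\pi\nu/2+O(1)$ at both. Since $\Theta$ is increasing, the same holds at $t$.

(iii) If $b\ge8t$, then $\ln w=O(1/b)$ on the quarter annulus, and $\ln w$ is real on its vertical side. Apply Cauchy's theorem to $z^{-1}\ln w$ and take imaginary parts. This gives $\int_{2t}^{b/2}\arg w(x)\,dx/x=O(1/b)$, and likewise for $\tilde w$. Now average Eq. (24) over $[2t,b/2]$ with the weight $dx/x$.

It remains to evaluate the flux, which we do at the origin. On the imaginary axis Eq. (17) gives $-J=\pi e^{-2\pi\,\mathrm{Im}\,\xi}w\tilde w$. Hence Eq. (14) reads $e^{2h_j}=e^{2v}w(0)\tilde w(0)$. By Eqs. (7) and (25) we have $j+1\asymp\nu\asymp b^2/(b+t)$, so Eq. (21) gives $\epsilon(0)\lesssim1/(j+1)$. Therefore

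$$h_j=v+O\big(1/(j+1)\big)\tag{26}$$

as soon as $j$ exceeds an absolute constant.

For the remaining $j$ we have $b\asymp\sqrt t$, and Eq. (20) still gives the upper bound in Eq. (26). For the lower bound, note that $-J(0)\ge-J(iy)$ by Eq. (15). Take $y=C\sqrt t$ with $C$ a large constant. Then $\epsilon(iy)$ is small and $\xi(iy)-\xi(0)=O(1)$, so $-J(iy)\gtrsim e^{2v}$, as required.

To obtain Eq. (11) we replace $v=v(\nu)$ by $v(\nu+\Delta)$. If $b\le t/2$ or $b\ge8t$, Eqs. (7) and (25) show that the change is $O(1/(j+1))$. For $b\asymp t$, Eq. (4) gives $dv/db\asymp1$ and $d\nu/db\asymp\ln(2+t/d)$. Consequently, in the remaining range,

$$D\equiv(1+d)\ln\left(2+\frac t{1+d}\right)\gtrsim|j-s|+\ln s.$$

By Eq. (25), a shift of $b$ by $O(1/D)$ carries $\nu$ to $j+\frac12$, and it changes $v$ by $O(1/D)$. This proves Eq. (11).

We turn to the passage from the numbers $h_j$ to the probabilities. First observe that

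$$\nu(h_j)=j+O(1).\tag{27}$$

For $j\ge s/2$ the error in Eq. (11) is $O(1/\ln s)$, and by Eq. (8) it changes $\nu$ by $O(1)$. For $j<s/2$ the error is $O(1)$ and occurs where $\nu'=O(1)$.

Let $S=\{r,r+m,r+2m,\dots\}$, where $(m,r)$ is $(1,0)$, $(2,0)$, or $(2,1)$. By Eq. (27), the number of $j\in S$ with $h_j\le x$ is $\nu(x)/m+O(1)$. Let $\phi(x)=O(e^{-|x|})$ be a fixed function of bounded variation. Integration by parts and Eq. (8) give, uniformly in real $h$,

$$\sum_{j\in S}\phi(h_j-h)=\frac{2L(h)}{\pi^2m}\int\phi\,dx+O(1),\qquad L(h)=\ln_+\frac t{1+|h|}.\tag{28}$$

Here we used that $\int e^{-|x-h|}\,\big|\ln\frac{|x|}{1+|h|}\big|\,dx$ is bounded.

Let $X$ be the number of occupied indices in $S$. As usual for a Fermi gas, we introduce a chemical potential. Under $\Pr_h$, the index $j$ is occupied with probability $1/(1+e^{2(h_j-h)})$, so that $\Pr_0$ is the original law. Given $n$, choose $h=h_{mn+r}$ and write $\ell=\ln(2+|mn-s|)$.

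The ratio $\Pr_0/\Pr_h$ is the same for all configurations on $S$ with $X=n$. Evaluating it when the lowest $n$ indices are occupied, we get

$$\ln\frac{\Pr_0(X=n)}{\Pr_h(X=n)}=-2(T_n-T_{n_0})+\sum_{j\in S}[\kappa(h_j-h)-\kappa(h_j)].\tag{29}$$

Here $\kappa(x)=\ln(1+e^{-2|x|})$, $T_n$ is the sum of the lowest $n$ numbers $h_j$ with $j\in S$, and $n_0=s/m+O(1)$ is the number of negative ones.

Apply Eq. (28) to $\phi=\mathrm{sgn}(x)/(1+e^{2|x|})$ and to $\phi=1/(4\cosh^2x)$. It shows that under $\Pr_h$ the variable $X$ has mean $n+O(1)$ and variance $\Sigma^2=L(h)/\pi^2m+O(1)$. It follows that

$$\Pr\nolimits_h(X=n)\asymp[1+L(h)]^{-1/2}.\tag{30}$$

For large $L(h)$ this is Fourier inversion. The centered characteristic function of a sum of independent occupation numbers has modulus at most $e^{-2\Sigma^2\omega^2/\pi^2}$ for $|\omega|\le\pi$, and equals $\exp[-\Sigma^2\omega^2/2+O(\Sigma^2|\omega|^3)]$ for small $\omega$. For bounded $L(h)$, the lowest configuration alone has probability $\exp[-\sum\kappa(h_j-h)]\gtrsim1$.

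By Eq. (7), the increments of $v$ obey

$$|v(x)-v(x')|\lesssim\ln(2+|x-s|)\qquad(|x-x'|\le2).\tag{31}$$

Together with Eq. (11), this gives $|L(h)-L(0)|\le\ln(1+|h|)=O(\ell)$. So the last sum in Eq. (29) is $O(\ell)$ by Eq. (28), and $\ln\Pr_h(X=n)=-\frac12\ln\ln s+O(\ell)$.

Now insert Eq. (11) into $T_n-T_{n_0}$. The errors form harmonic sums and total $O(\ell)$. The main terms form a midpoint sum for $m^{-1}\int v\,d\nu$, with cells of length $m$.

On a cell where $v$ is concave or convex, the midpoint error is bounded by the difference between the increments of $v$ over the two halves of the cell. These increments are monotone on each of $(0,s)$ and $(s,\infty)$, so the errors telescope to $O(\ell)$ by Eq. (31). The cells containing $0$ or $s$ also contribute $O(\ell)$. Since $V_1(s+O(1))=O(1)$, we arrive at

$$\ln\Pr\nolimits_0(X=n)=-\frac2m\,V_1\!\left(mn+r+\frac{1-m}2\right)-\tfrac12\ln\ln s+O(\ell).\tag{32}$$

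For $m=1$ this is Eq. (1) with $\beta=2$. For $m=2$ it says that the main term of $\ln E_\pm(n,s)$ is $-V_1(2n\mp\frac12)$. The voltage term in Eq. (1) comes from this shift by one half, since Eq. (31) gives

$$V_1(x\pm\tfrac12)=V_1(x)\pm\tfrac12v(x)+O\big(\ln(2+|x-s|)\big).\tag{33}$$

Consider $\beta=4$. By Eq. (9), $E_4(n,s)$ is within a factor of two of the larger of $E_\pm(n,2s)$. Doubling both $n$ and $s$ doubles $v$ and quadruples $V_1$. The main term is therefore $-4V_1+V$, as Eq. (1) asserts.

For $\beta=1$ put $G(n)=E_1(n,s)+E_1(n+1,s)$ for $n\ge-1$. By Eqs. (9) and (32), the main term of $\ln G(n)$ is $-V_1(n+\frac12)$. We show below that

$$E_1(n,s)^2\ge E_1(n-1,s)\,E_1(n+1,s).\tag{34}$$

Thus $E_1(n,s)$ is at least the smaller of its two neighbors, and so it lies between $\frac12\min[G(n-1),G(n)]$ and $\min[G(n-1),G(n)]$. By Eq. (33) the main term is $-V_1-V/2$, again as asserted.

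Inequality (34) follows from the Bernoulli representation of Ref. [6], but there is a short direct argument. It uses the four functions theorem [14]: if nonnegative measurable functions on $\mathbb R^N$ satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$, then $\int f_1\int f_2\le\int f_3\int f_4$. Here $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

Take the circular orthogonal ensemble of $N$ points on a circle of length $N$, whose counting probabilities tend to $E_1(n,s)$ [11]. Lift the points to the line, with $x_{i+N}=x_i+N$. Their density is proportional to $\rho(x)=\prod_{1\le i<l\le N}\Gamma(x_l-x_i)$, where $\Gamma(u)=\sin(\pi u/N)$ on $(0,N)$ and vanishes elsewhere. Since $\Gamma$ is log-concave, $\rho(x)\rho(y)\le\rho(x\vee y)\rho(x\wedge y)$ factor by factor. This property of log-gases is noted in Ref. [15].

Let $\Omega_{a,a'}$ be the set where $\rho>0$, $x_a\le0<x_{a+1}$, and $x_{a'}\le s<x_{a'+1}$. By relabeling, the integral of $\rho$ over it is a fixed multiple of the probability of $a'-a$ points in $(0,s]$. For $n\ge1$, if $x\in\Omega_{0,n+1}$ and $y\in\Omega_{1,n}$, then $x\vee y\in\Omega_{0,n}$ and $x\wedge y\in\Omega_{1,n+1}$. Apply the theorem to the restrictions of $\rho$ to these four sets and let $N\to\infty$. This gives Eq. (34), which is trivial for $n=0$, and completes the proof of Eq. (1).

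Finally we record the limiting cases. At $n=0$ we have $V=\pi t$ and $V_1=\pi^2t^2/4$, which is the familiar law for a large gap. For $1\le|\delta n|\le cs$, integration of Eq. (8) gives

$$|\delta n|=\frac{2V}{\pi^2}\left[\ln\frac tV+O(1)\right],\qquad V_1=\frac{V^2}{\pi^2}\left[\ln\frac tV+O(1)\right].\tag{35}$$

The term $(1-\beta/2)V$ is absorbed in the last $O(1)$ if $V\ge1$, and in the error of Eq. (1) otherwise. Eliminating $V$ yields Eq. (2). For $n\ge2s$, the expansion of Eq. (5) in $k'$ gives

$$\ln E_\beta(n,s)=-\frac{\beta n^2}2\left(\ln\frac{8n}{\pi s}-\frac32\right)-\left(1-\frac\beta2\right)n\left(\ln\frac{8n}{\pi s}-1\right)+O(s^2+\ln n).\tag{36}$$

This is Eq. (26) of Ref. [1], with a factor $\frac12$ restored in the first term and the dependence of the error on $s$ made explicit.

To summarize, the Coulomb-gas formula holds for the three classical ensembles with a logarithmic error, uniformly in $n$ for large $s$, once the normalization of the Gaussian peak is included. The charge $\nu$ and the voltage $v$ of the electrostatic picture appear as the phase and the logarithmic amplitude of one solution of the spheroidal equation. The argument relies on the exact formulas for $\beta=1,2,4$ and makes no claim for other $\beta$.

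---

[1] M. M. Fogler and B. I. Shklovskii, Phys. Rev. Lett. **74**, 3312 (1995). Equation numbers refer to arXiv:cond-mat/9410041.

[2] F. J. Dyson, "The Coulomb fluid and the fifth Painlevé transcendent," in *Chen Ning Yang: A Great Physicist of the Twentieth Century* (International Press, 1995). For a review see P. J. Forrester, arXiv:1204.3225.

[3] D. Holcomb and B. Valkó, arXiv:1311.2981 and arXiv:1506.07117.

[4] T. Bothner, P. Deift, A. Its, and I. Krasovsky, arXiv:1407.2910, arXiv:1512.02883, and arXiv:1807.11387.

[5] A. Azimifard, arXiv:2608.15808.

[6] A. Nikeghbali, arXiv:2612.45702. For the circular ensemble see R. Chhaibi, P.-L. Méliot, J. Najnudel, and A. Nikeghbali, arXiv:2611.02205.

[7] J. des Cloizeaux and M. L. Mehta, J. Math. Phys. **14**, 1648 (1973); E. L. Basor, C. A. Tracy, and H. Widom, Phys. Rev. Lett. **69**, 5 (1992).

[8] W. H. J. Fuchs, J. Math. Anal. Appl. **9**, 317 (1964); D. Slepian, J. Math. and Phys. **44**, 99 (1965); H. J. Landau and H. Widom, J. Math. Anal. Appl. **77**, 469 (1980).

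[9] A. Bonami and A. Karoui, Appl. Comput. Harmon. Anal. **42**, 1 (2017). In arXiv:1405.3676 they prove a quantization estimate close to the first bound in Eq. (25), for $b>t$, by comparison with Bessel functions.

[10] A. Kulikov, arXiv:2603.07407.

[11] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004), especially Chap. 20. Equation (9) is given in this normalization by F. Bornemann, arXiv:0904.1581.

[12] D. Slepian and H. O. Pollak, Bell Syst. Tech. J. **40**, 43 (1961).

[13] F. W. J. Olver, *Asymptotics and Special Functions* (Academic Press, 1974), Chap. 6.

[14] R. Ahlswede and D. E. Daykin, Z. Wahrsch. Verw. Gebiete **43**, 183 (1978); S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[15] J. Baslingker, M. Krishnapur, and M. Madiman, arXiv:2412.15116.
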